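# Neural Networks, Matrix Pencils and Realization Theory

Claude

*Autonomous unpublished manuscript*

The realization problem for functions $C\sigma(A_0+x_1A_1+\dots+x_mA_m)b+d$ is studied, with no commutativity assumption on the matrices. Helmke and Williamson treated the case $m=1$, $A_1=I$ under a linear independence hypothesis on $\sigma$, and left general pencils open. It is shown here that for every transcendental meromorphic $\sigma$, a generic realization is minimal, and the realized function determines the transfer function up to an affine symmetry of $\sigma$. No independence hypothesis is needed. All minimal realizations are thereby determined; with two or more outputs they are unique up to symmetry and similarity. The theorem fails for every rational $\sigma$. For the standard sigmoid and real spectra, genericity is replaced by explicit conditions.

## 1 Introduction

A neural network with one hidden layer computes a function

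$$\phi(x)=\sum_{i=1}^n c_i\,\sigma(a_{i0}+a_{i1}x_1+\dots+a_{im}x_m)+d. \tag{1.1}$$

This is the diagonal case of the representation

$$\phi(x)=C\sigma(A_0+x_1A_1+\dots+x_mA_m)b+d, \tag{1.2}$$

in which $\sigma$ acts as a matrix function.

Helmke and Williamson [11] developed a realization theory for scalar functions $c\sigma(xI+A)b$. Their main result, [11, theorem 5.1], assumes that $\sigma$ is *l.i. generating*, which means that suitable translates of $\sigma$ and its derivatives are linearly independent. Then $\phi$ determines the rational function $c(\xi I-A)^{-1}b$, and Kalman's theory shows that minimal realizations are controllable, observable and unique up to similarity. They also introduced $c\sigma(xE+A)b$ to allow for input weights, and left open the role of its two-variable transfer function [11, section 2.1].

Much is known about the diagonal case. Sussmann [16] settled uniqueness in (1.1) for $\tanh$, and other activations were treated in [2, 13]. Fefferman [9] and Vlačić and Bölcskei [17] proved uniqueness for deep networks, and [4, 10] contain recent results on the regularity of the parametrization. Pencils of noncommuting matrices have meanwhile been proposed as learning models [5, 15]. We know of no uniqueness theorem for (1.2) with such pencils.

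### 1.1 What is proved here

The main result is theorem 5.1. It allows arbitrary matrices $A_k$, any number of inputs and outputs, and every meromorphic $\sigma$ that is not rational. The given realization is generic, but it is compared with *all* realizations, however degenerate. Theorem 5.2 shows that the condition on $\sigma$ is necessary.

Being generic, theorem 5.1 does not speak about special pencils such as $xI+A$. For the standard sigmoid and real spectra these are covered by theorem 6.2, which contains both Sussmann's theorem and the corresponding uniqueness theorem of [11].

The new difficulty is that the eigenvalues of a pencil, and the associated residues, are algebraic functions of $x$. Independence of translates over the constants says nothing about relations among such terms. We show instead that a generic failure of uniqueness would persist under deformation of the spectral curve, and that only affine symmetries of $\sigma$ can persist in this way.

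## 2 Pencil Realizations Relative to a Function

Throughout, $\sigma$ is a nonconstant meromorphic function on $\mathbb C$.

**Definition 2.1** A *$\sigma$-realization of dimension $n$*, with $m$ inputs and $\ell$ outputs, is a tuple $\theta=(A_0,\dots,A_m,b,C,d)$ with $A_k\in\mathbb C^{n\times n}$, $b\in\mathbb C^n$, $C\in\mathbb C^{\ell\times n}$, $d\in\mathbb C^\ell$, such that no eigenvalue of $A_0$ is a pole of $\sigma$. It realizes the function $\phi_\theta$ given near $x=0$ by (1.2). The least dimension of a realization of $\phi$ is denoted $\delta_\sigma(\phi)$, and realizations of that dimension are *minimal*.

Write $A(x)=A_0+\sum x_kA_k$. The *transfer function* of $\theta$ is

$$g(x,\xi)=C(\xi I-A(x))^{-1}b=\frac{q(x,\xi)}{p(x,\xi)},\qquad p=\det(\xi I-A(x)).$$

On an open set where the distinct roots $\lambda(x)$ of $p$ are holomorphic and have constant multiplicities $\kappa(\lambda)$, the residue theorem gives

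$$g=\sum_\lambda\sum_{k<\kappa(\lambda)}\frac{k!\,r_{\lambda k}(x)}{(\xi-\lambda)^{k+1}},\qquad
\phi_\theta=d+\sum_\lambda\sum_{k<\kappa(\lambda)}r_{\lambda k}(x)\,\sigma^{(k)}(\lambda). \tag{2.1}$$

The $r_{\lambda k}$ are algebraic functions. At a simple root the coefficient is the residue $q/p_\xi$.

We call $\theta$ *coprime* if $p$ and the entries of $q$ have no common factor. Equivalently, $(A(x),b,C)$ is controllable and observable for generic $x$. In that case $r_{\lambda,\kappa(\lambda)-1}\not\equiv0$ for every $\lambda$.

Two operations preserve $\phi_\theta$. One is *similarity*, $(A_k,b,C)\mapsto(SA_kS^{-1},Sb,CS^{-1})$. The other depends on $\sigma$.

**Definition 2.2** A *symmetry* of $\sigma$ is a tuple $\chi=(\alpha,\beta,\gamma,\delta)$ with $\alpha\gamma\ne0$ and

$$\sigma(z)=\gamma\sigma(\alpha z+\beta)+\delta.$$

It acts by $\chi\theta=(\alpha A_0+\beta I,\alpha A_1,\dots,\alpha A_m,b,\gamma C,d+\delta Cb)$.

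The symmetries form a group, and each is determined by $(\alpha,\beta)$. The polynomials $(\tilde p,\tilde q)$ of $\chi\theta$ satisfy

$$\tilde p(x,\alpha\xi+\beta)=\alpha^np(x,\xi),\qquad \tilde q(x,\alpha\xi+\beta)=\gamma\alpha^{n-1}q(x,\xi). \tag{2.2}$$

If $p=\xi^n-t(x)\xi^{n-1}+\cdots$ and $q=q_0\xi^{n-1}+\cdots$, then (2.2) implies

$$\tilde t=\alpha t+n\beta,\qquad \tilde q_0=\gamma q_0. \tag{2.3}$$

These equations determine $\alpha,\beta,\gamma$ when $t$ is nonconstant and $q_0\neq0$.

**Definition 2.3** A subset of $\mathbb C^k$ is *thin* if it is contained in a countable union of locally closed complex submanifolds of positive codimension. A property is *generic* if it holds outside a thin set.

Thin sets are meagre and have measure zero. Their real points have measure zero in $\mathbb R^k$, so generic statements apply to almost every real realization. Proper analytic subsets are thin, as are preimages of thin sets under dominant polynomial maps.

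We consider three questions.

**Q1** When is $\theta$ minimal?

**Q2** Does $\phi_\theta$ determine $g$ up to symmetry?

**Q3** How are the minimal realizations of $\phi_\theta$ related?

## 3 Realizations of a Transfer Function

This section supplies the algebra needed to pass from Q2 to Q3. It does not involve $\sigma$ or $d$. The method is classical: it is Dixon's construction of determinantal representations [6], in which the intersection of two curves is split into halves (see in particular Plaumann and Vinzant [14]). We express it through the Hilbert–Burch theorem [7, chapter 3].

Let $n\ge2$, $N=n(n-1)/2$ and $R=\mathbb C[x_0,\dots,x_m,\xi]$. Homogenize $p$ and $q$ to degrees $n$ and $n-1$, and put

$$L=\xi I-\sum_{k=0}^m x_kA_k,\qquad u=\operatorname{adj}(L)b.$$

Then $Lu=pb$ and $q=Cu$. Let $J(\theta)$ be the ideal generated by the entries of $u$. Call a homogeneous ideal $J$ of height two *admissible* if it has a resolution

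$$0\to R(-n)^{n-1}\to R(1-n)^n\to J\to0.$$

By the Hilbert–Burch theorem, these are exactly the ideals generated by the maximal minors of an $(n-1)\times n$ matrix of linear forms whose maximal minors have no common factor. The rows of that matrix generate the relations among the signed minors. Admissible ideals are saturated, unmixed and of degree $N$.

**Lemma 3.1** *Let $p$ be a form of degree $n$ whose $\xi^n$-coefficient is $1$, and let $q$ be a vector of forms of degree $n-1$. Suppose $p$ and the entries of $q$ have no common factor. Then $\theta\mapsto J(\theta)$ is a bijection from similarity classes of $n$-dimensional realizations of $q/p$ onto admissible ideals containing $p$ and the entries of $q$. A similarity between two such realizations is unique.*

**Proof** By coprimeness, such a realization has $\det L=p$. In a basis with $b=e_n$, the entries of $u$ are the signed maximal minors of the first $n-1$ rows of $L$. A common factor would divide $p$ and $q$. Thus $J(\theta)$ is admissible, and the entries of $u$ are linearly independent.

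Suppose $J(\tilde\theta)=J(\theta)$. Then $\tilde u=Su$ for a unique invertible $S$, and after this similarity we have $\tilde u=u$. Hence $\tilde C=C$. Evaluation at $e=(0,\dots,0,1)$ gives $\tilde b=b$, so $(\tilde L-L)u=0$. Each row of $\tilde L-L$ is therefore $wL$ for a constant row $w$. Its $\xi$-coefficient shows that $w=0$.

Conversely, let $J$ be generated by the vector $u$ of signed minors of a matrix $M$. Write $p=lu$, with $l$ a row of linear forms, and $q=Cu$. Appending $l$ to $M$ gives a matrix $L_0$ with $\det L_0=p$ and $L_0u=pe_n$. Then $L=L_0(e)^{-1}L_0$ and $b=L_0(e)^{-1}e_n$ define the required realization. ∎

For $\ell=1$, the transpose $\theta^T=(A_0^T,\dots,A_m^T,C^T,b^T,d)$ has the same transfer function as $\theta$.

**Lemma 3.2** *A generic $\theta$ is coprime, and the number of similarity classes of $n$-dimensional realizations of its transfer function is*

$$\nu=\begin{cases}1,&\ell\ge2,\\ 2\ \ (\text{those of }\theta\text{ and }\theta^T),&\ell=1,\ m\ge2,\\ \binom{2N}{N},&\ell=m=1.\end{cases} \tag{3.1}$$

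*For $\ell=m=1$, a generic pair $(p,q)$ has an $n$-dimensional realization.*

**Proof** Let $\ell=m=1$. For generic $(p,q)$, the curves $p=0$ and $q=0$ meet transversally in $2N$ points. The admissible ideals containing $(p,q)$ are the ideals of those $N$-point subsets that lie on no curve of degree $n-2$. Indeed, modulo a general linear form, the coordinate ring of such a subset is $\mathbb C[y,z]/(y,z)^{n-1}$, which gives the required resolution.

The forms of degree $n-2$ make up an $N$-dimensional space, and no nonzero one belongs to $(p,q)$. So at least one such subset exists. The monodromy of a general hyperplane section of an irreducible curve is the full symmetric group [3, III.1]. Applying this to the curve $p=0$, embedded by forms of degree $n-1$, shows that all subsets qualify. This proves both assertions for $\ell=m=1$.

Let $\ell=1$ and $m\ge2$. The complete intersection $V(p,q)$ has degree $2N$. It is reduced, because its section by the plane $x_2=\dots=x_m=0$ consists of $2N$ reduced points. The variety $V(J(\theta))$ is the preimage, under a general linear map, of the irreducible variety of $(n-1)\times n$ matrices of deficient rank. It has projective dimension $m-1\geq1$, so it is irreducible by Bertini's theorem. The same holds for $\theta^T$.

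These two varieties differ, since similarity of $\theta$ and $\theta^T$ would force $CA_0A_1b=CA_1A_0b$. Each has degree $N$. They are therefore the only components of $V(p,q)$, and their ideals are the only admissible ones containing $(p,q)$.

Finally let $\ell\ge2$. Finitely many admissible ideals contain $p$ and the first entry of $q$. For each such $J\neq J(\theta)$, the rows $c$ with $cu\in J$ form a proper subspace, which a generic second row of $C$ avoids. So $\nu=1$ on a dense constructible set, and hence generically. ∎

## 4 Uniqueness

We now answer Q2. In this section $m=\ell=1$, $n\ge2$, and $\sigma$ is not rational.

Let $T$ be the affine space of pairs $\tau=(p,q)$ of polynomials in $(x,\xi)$, where $p$ has total degree $n$ and $\xi^n$-coefficient $1$, and $\deg q\le n-1$. Let $T^\sigma$ be the open subset where no root of $p(0,\cdot)$ is a pole of $\sigma$. For $\tau\in T^\sigma$, let $\phi_\tau(x)$ be the sum of the residues of $\sigma q/p$ at the roots of $p(x,\cdot)$. It is holomorphic outside the discrete set of $x$ for which some root is a pole of $\sigma$.

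**Theorem 4.1 (Uniqueness)** *For generic $\tau\in T^\sigma$ the following holds. If $\tilde\tau\in T^\sigma$ and $\phi_\tau-\phi_{\tilde\tau}$ is constant, then (2.2) holds for some symmetry of $\sigma$.*

We work in an open set $T^\circ\subset T^\sigma$, with thin complement, on which the following general position conditions hold.

* **(G1)** The projective curve $X\colon p=0$ is smooth, and $p$ has Galois group $S_n$ over $\mathbb C(x)$.
* **(G2)** At infinity the roots are $\lambda_j=e_jx+O(1)$, where the $e_j$ are distinct and nonzero, $\sum e_j\ne0$ and $\sum e_j^{-1}\ne0$.
* **(G3)** $q_0\ne0$, and the curve $q=0$ meets $X$ transversally, only at finite points where $p_x\ne0$.
* **(G4)** If the set $P$ of poles of $\sigma$ is finite, then $\prod_{\zeta\in P}p(x,\zeta)$ has simple roots, and $qp_\xi\neq0$ at the points of $X$ with $\xi\in P$.

For (G1), note that a generic projection of a smooth plane curve is simply branched, and that a transitive group generated by transpositions is $S_n$.

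A *coincidence family* is a holomorphic map $\tau\mapsto\tilde\tau(\tau)\in T^\sigma$, defined on a ball $U\subset T^\circ$, such that $\phi_\tau-\phi_{\tilde\tau(\tau)}$ is independent of $x$. A dot denotes differentiation with respect to $\tau$ in a direction $(\dot p,\dot q)$.

We call $\sigma$ *holonomic* if it satisfies a nontrivial homogeneous linear differential equation over $\mathbb C(z)$. In that case $P$ is finite. Let $\mathcal M$ be the field of germs meromorphic at $\infty$. Since $\sigma$ is not rational, $\sigma\notin\mathcal M$.

The first step pairs a root of $p$ with a root of $\tilde p$, by a rule that varies in at most one direction.

**Lemma 4.2** *Given a coincidence family, one can shrink $U$ and find a disc $\Delta$ with the following property. On $U\times\Delta$ there are holomorphic simple roots $\lambda$ of $p$ and $\mu$ of $\tilde p$, with nonzero residues $r$ and $s$, such that $\lambda(\tau,\cdot)$ is injective and the functions $h,\rho$ defined by*

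$$\mu=h(\tau,\lambda),\qquad s=r\,\rho(\tau,\lambda) \tag{4.1}$$

*satisfy one of the following.*

*(a) $h$ and $\rho$ do not depend on $\tau$.*

*(b) $\sigma$ is holonomic, $h(\tau,\cdot)$ and $\rho(\tau,\cdot)$ belong to $\mathcal M$, $h=\alpha z+O(1)$ with $\alpha\neq0$ independent of $\tau$, and*

$$\sigma-\rho\cdot(\sigma\circ h)\in\mathcal M. \tag{4.2}$$

*In either case, at each $\tau\in U$ there is a space $H$ of directions, of codimension at most one, along which $\dot h\equiv\dot\rho\equiv0$.*

**Proof** After shrinking $U$ and choosing $\Delta$, (2.1) gives

$$\sum_{j=1}^n r_j\sigma(\lambda_j)-\sum_\mu\sum_k s_{\mu k}\sigma^{(k)}(\mu)=d(\tau), \tag{4.3}$$

where $\mu$ runs through the distinct roots of $\tilde p$.

**(Non-holonomic case)** We use Abel's method of elimination by differentiation [1]. Let $\mathcal A$ be the field of meromorphic functions on $U\times\Delta$ that are algebraic over the field generated by $x$ and the meromorphic functions of $\tau$. It is closed under partial differentiation. Differentials below are taken in all the variables $(\tau,x)$.

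Let $\lambda$ be a root of $p$. We claim that there is no relation

$$\sum_{k=0}^K a_k\sigma^{(k)}(\lambda)+\sum_i b_if_i(\psi_i)\in\mathcal A,\qquad a_K\ne0, \tag{4.4}$$

with $a_k,b_i,\psi_i\in\mathcal A$, with $f_i$ holomorphic functions of one variable, and with $d\lambda\wedge d\psi_i\ne0$ for all $i$.

Suppose there is one, and let $\psi$ be one of the $\psi_i$. Choose a vector field $D$ with coefficients in $\mathcal A$ such that $D\psi=0$ and $D\lambda\ne0$. Divide (4.4) by the coefficient of a term with argument $\psi$, and apply $D$. The result has the same form, with $K$ increased by one, with fewer terms of argument $\psi$, and with no new arguments. Treating the arguments in turn, we remove the second sum.

Now fix a generic $\tau$ and use $z=\lambda$ as the variable. We obtain a linear differential equation for $\sigma$, possibly inhomogeneous, with algebraic coefficients. All derivatives of $\sigma$ then lie in a finite-dimensional space over $\mathbb C(z)$. So $\sigma$ is holonomic, and the claim is proved.

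Roots $\mu$ that do not depend on $x$ contribute elements of $\mathcal A$ to (4.3). By the claim, for each $j$ there is a root $\mu_j$ depending on $x$ with $d\lambda_j\wedge d\mu_j=0$. The $d\lambda_j$ are pairwise independent, so the $\mu_j$ are distinct. They are thus all the roots of $\tilde p$, and they are simple.

Take $j=1$ and drop the index. Locally $\mu=h(\lambda)$, and the claim shows that $s\ne0$. If $d(r/s)\wedge d\lambda\ne0$, divide (4.3) by $s$ and apply a vector field that annihilates $\lambda$ but not $r/s$. This gives a relation (4.4). Hence $s/r$ is locally a function of $\lambda$ alone, and (a) holds.

**(Holonomic case: pairing the roots)** Let $\mathcal P$ be the field of convergent Puiseux series in $1/x$, regarded as functions far out on a ray. Suppose the derivatives of $f$ span a finite-dimensional space over $\mathcal P$. By the Levelt–Turrittin theorem, the formal solutions of the minimal equation of $f$ involve finitely many exponential factors $e^Q$, where $Q$ is a polynomial without constant term in a fractional power of $x$. Let $\Lambda(f)$ be the set of leading terms of the nonzero $Q$. We use three standard properties [18, chapters 3 and 5].

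1. If $f$ is a $\mathcal P$-linear combination of $1$ and of derivatives of $f_1,\dots,f_k$, then $\Lambda(f)\subset\bigcup\Lambda(f_i)$. This is the behaviour of exponential factors under sums and subquotients of differential modules.
2. If $\Lambda(f)=\emptyset$, the equation is regular singular. If $f$ is also single-valued near $\infty$, then $f\in\mathcal M$.
3. If $\mu\in\mathcal P$ and $\mu\sim ex^\epsilon$ with $\epsilon>0$, then every element of $\Lambda(\sigma\circ\mu)$ is $ce^\kappa x^{\epsilon\kappa}$ for some $cz^\kappa\in\Lambda(\sigma)$ and some determination of the power. This follows by substitution in the formal solutions.

Let $F\subset\mathbb C$ be a countable algebraically closed field containing the coefficients of the elements of $\Lambda(\sigma)$. For generic $\tau$, the slopes $e_1,\dots,e_n$ are algebraically independent over $F$. Fix such a $\tau$ and continue (4.3) to large $x$.

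Bounded roots contribute elements of $\mathcal P$. Sort the other terms into groups according to the algebraic closure $\overline{F(e)}$, where $e$ is the leading coefficient of the root. By properties 1 and 3, the sums of different groups have disjoint sets $\Lambda$. Modulo $\mathcal P$, each sum is minus the total of the others. Hence each has $\Lambda=\emptyset$.

The function $r_j\sigma(\lambda_j)$ has an essential singularity at $\infty$. By property 2, its group must contain a root $\mu_j$ of $\tilde p$. These $n$ groups are distinct, so the $\mu_j$ are all the roots of $\tilde p$, and they are simple.

A circuit around $\infty$ multiplies leading coefficients by roots of unity, so it fixes each $\mu_j$. Since $\mu_j$ is unbounded and $O(x)$, we have $\mu_j\sim\tilde e_jx$. Take $j=1$ and drop the index. Then

$$r\sigma(\lambda)-s\sigma(\mu)\in\mathcal M. \tag{4.5}$$

It follows that $\emptyset\neq\Lambda(\sigma\circ\lambda)\subset\Lambda(\sigma\circ\mu)$, and so $\alpha=\tilde e/e\in F$.

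Shrink $U$ around this $\tau$. The roots of $p$ and $\tilde p$, divided by $x$, and their residues are now holomorphic in $(\tau,1/x)$. For generic $\tau\in U$ there are only countably many possibilities for the root $\mu$, the number $\alpha$ and the order of the pole in (4.5). By Baire's theorem, one possibility occurs on a nonmeagre set. Apply the identity theorem to $\tilde e/e$ and to the Laurent coefficients of (4.5). It shows that $\alpha$ is constant and that (4.2) holds on all of $U$, with poles of bounded order. Moreover $\rho(\tau,\cdot)\not\equiv0$, since $\sigma\notin\mathcal M$.

**(Holonomic case: the space $H$)** Differentiating (4.2) with respect to $\tau$ gives

$$\dot\rho\,\sigma(h)+\rho\,\dot h\,\sigma'(h)\in\mathcal M.$$

Thus $\dot h\equiv0$ implies $\dot\rho\equiv0$. If $\dot h$ always vanishes, we have (a).

Otherwise there is an algebraic germ $a\in\mathcal M$ with $\sigma'-a\sigma\in\mathcal M$. The differential $\omega=a\,dz$ has a pole of order at least two at $\infty$. For if $a=O(1/z)$, Gronwall's inequality would give $\sigma$ polynomial growth. Differentiating (4.2) in $z$, and using $\sigma\notin\mathcal M$, we obtain for every $\tau$

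$$\omega-h^*\omega=d\rho/\rho. \tag{4.6}$$

Let $Y$ be the compact Riemann surface of $a$. Near each point of $Y$, write $\omega$ as $df$, with $f$ meromorphic, plus a differential with at most a simple pole. There is a complex-valued function $w$ on $Y$, harmonic off finitely many points, such that each $w-f$ extends harmonically [8, II.4]. Then $\partial w=a_0\,dz$ is a meromorphic differential. It is nonzero because some $f$ has a pole.

Fix $\tau$, and let $Z$ be the compact Riemann surface of the field $\mathbb C(z,h,\rho,a(z),a(h))$. It has two maps $\pi_1=(z,a(z))$ and $\pi_2=(h,a(h))$ to $Y$. By (4.6), $\pi_1^*\omega-\pi_2^*\omega$ has only simple poles. The principal parts of $w\circ\pi_1$ and $w\circ\pi_2$ therefore cancel. Their difference is harmonic on $Z$, hence constant. Consequently

$$a_0(z)=a_0(h)\,h_z .$$

Differentiating in $\tau$ gives $\partial_z\big(a_0(h)\dot h\big)=0$. So $a_0(h)\dot h$ is a number that depends linearly on the direction. Take $H$ to be its kernel. Finally choose a small disc $\Delta$ near $\infty$ and shrink $U$ once more. ∎

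The second step shows that such a pairing must be affine.

**Lemma 4.3** *Every coincidence family contains a pair $(\tau,\tilde\tau)$ that satisfies (2.2) for a symmetry of $\sigma$.*

**Proof** We use the notation of lemma 4.2.

**(The function fields agree)** The directions $(0,\dot q)$ form a space of dimension $n(n+1)/2\ge3$. So $H$ contains one with $\dot q\notin\mathbb Cq$. Along it $\dot\lambda=\dot\mu=0$, and (4.1) gives

$$\frac{\dot q(x,\lambda)}{q(x,\lambda)}=\frac{\dot r}{r}=\frac{\dot s}{s}\in\mathbb C(x,\mu).$$

The left side is not in $\mathbb C(x)$. Otherwise $\dot q=f(x)q$ identically, since both sides have degree less than $n$ in $\xi$, and the coefficient of $\xi^{n-1}$ would make $f$ constant.

By (G1) there is no field strictly between $\mathbb C(x)$ and $\mathbb C(x,\lambda)$. Hence $\mathbb C(x,\lambda)\subset\mathbb C(x,\mu)$. Comparing degrees, the fields are equal and $\tilde p$ is irreducible.

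Thus $\mu$ is a rational function on $X$. It is regular at finite points and has at most simple poles at infinity, so it defines a section of $\mathcal O_X(1)$. On a smooth plane curve every such section comes from a linear form. Therefore

$$\mu=\alpha\lambda+\beta+\varepsilon x,\qquad\alpha\ne0.$$

The coefficients are holomorphic in $\tau$, because $1,x,\lambda$ are linearly independent.

**($\varepsilon=0$)** Let $x(\tau,z)$ be the inverse of $\lambda$. Then $h=\alpha z+\beta+\varepsilon x(\tau,z)$ and $\dot x=-\dot p/p_x$. The directions $(\dot p,0)$ form a space of dimension $n(n+3)/2\ge5$. So $H$ contains a nonzero one with $\dot\alpha=\dot\beta=\dot\varepsilon=0$. For this direction $\varepsilon\dot p=0$ on $X$. Since $\deg_\xi\dot p<n$, we get $\varepsilon=0$. The first equation of (2.2) follows.

**($\rho$ is constant in $z$)** Put $q^*=\alpha^{1-n}\tilde q(x,\alpha\xi+\beta)$ and $f=q^*/q$. Then $\rho(\tau,z)=f(x(\tau,z),z)$. By (G3), the poles of $f$ on $X$ are finite and simple.

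For $(0,\dot q)\in H$, the equation $\dot\rho=0$ says that $f\dot q=\dot q^*$ on $X$. Hence $\dot q$ vanishes at every pole of $f$. Two points impose independent conditions on $\dot q$, so $f$ has at most one pole.

Suppose it has one. Then $f\colon X\to\mathbb P^1$ is an isomorphism, and $(0,1)\notin H$. So $H$ contains a direction with $\dot p=1$, along which

$$0=\dot\rho=\dot f-f_x/p_x\quad\text{on }X. \tag{4.7}$$

The map $\xi\colon X\to\mathbb P^1$ has degree $n\ge2$ and is unramified over $\infty$. It therefore ramifies at a finite point, where $p_x=0$. At that point $q\ne0$, so $\dot f$ is finite. Also $d\xi=0$ there along $X$, so $f_x\,dx=df\ne0$. This contradicts (4.7).

Thus $f$ is a nonzero constant $\gamma(\tau)$, and both equations of (2.2) hold.

**(The symmetry)** Put $\eta_\tau(z)=\sigma(z)-\gamma\sigma(\alpha z+\beta)$. We now know that

$$\sum_j\frac{q(x,\lambda_j)}{p_\xi(x,\lambda_j)}\,\eta_\tau(\lambda_j)\quad\text{is independent of }x. \tag{4.8}$$

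It remains to show that $\eta_\tau$ is constant for some $\tau$.

Suppose first that $\alpha$ and $\beta$ do not depend on $\tau$. Then neither does $\gamma$, by (a) or by (4.2). So $\eta=\eta_\tau$ is fixed, and by linearity (4.8) holds for every $q$ of degree at most $n-1$. Let

$$y_k=\sum_j\frac{\lambda_j^k\,\eta(\lambda_j)}{p_\xi(x,\lambda_j)}.$$

For $k\le n-2$, both $y_k$ and $xy_k$ are constant, so $y_k=0$. Also $y_{n-1}$ is a constant $\delta$. By Lagrange interpolation, the unique solution of this Vandermonde system is $\eta(\lambda_j)=\delta$ for all $j$. Hence $\eta\equiv\delta$.

Otherwise we are in case (b), with $\alpha$ constant and $\beta$ nonconstant. Suppose $P\neq\emptyset$. By (G4), $\phi_\tau$ has a pole at each of the $n|P|$ roots of $\prod_{\zeta\in P}p(x,\zeta)$. These must also be the roots of $\prod_{\zeta\in P}p(x,(\zeta-\beta)/\alpha)$. By (G2), the sum of the roots of $p(\cdot,\zeta)$ is a nonconstant affine function of $\zeta$. It follows that

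$$\sum_{\zeta\in P}\zeta=\sum_{\zeta\in P}\frac{\zeta-\beta}{\alpha},$$

which makes $\beta$ constant, a contradiction.

So $\sigma$ is entire, and $\eta_\tau$ is a polynomial by (4.2). If its degree is $k\ge1$, the leading term of (4.8) gives $\sum_jr_j(\infty)e_j^k=0$. For each $k$ this is a nontrivial linear condition on $q$. Hence $\eta_\tau$ is constant for generic $\tau\in U$. ∎

**Proof of theorem 4.1** The pairs $(\tau,\tilde\tau)\in T^\circ\times T^\sigma$ with $\phi_\tau-\phi_{\tilde\tau}$ constant form an analytic set $W$, defined by the Taylor coefficients at $x=0$. Let $B\subset W$ consist of the pairs not related by a symmetry.

Equations (2.3) define $\alpha,\beta,\gamma$ as holomorphic functions on $T^\circ\times T^\sigma$. Where $\alpha\gamma\ne0$, being related by a symmetry means that (2.2) holds and that $\sigma'(z)\equiv\alpha\gamma\sigma'(\alpha z+\beta)$. This is a closed condition. Thus $B$ is the union of the analytic set $W\cap\{\alpha\gamma=0\}$ and an open subset of $W$.

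It follows that $B$ is a countable union of complex manifolds on each of which the projection to $T^\circ$ has constant rank. If one of these projections were a submersion, a local section would be a coincidence family contained in $B$. Lemma 4.3 excludes this. So the projection of $B$ is thin. ∎

## 5 Main Result

We can now answer Q1–Q3 for any number of inputs and outputs.

**Theorem 5.1 (Realization)** *Let $\sigma$ be meromorphic on $\mathbb C$ and not rational, and let $n\ge2$ and $m,\ell\ge1$. For a generic $\sigma$-realization $\theta$ of dimension $n$, the function $\phi=\phi_\theta$ has the following properties.*

1. *$\theta$ is minimal, that is, $\delta_\sigma(\phi)=n$.*
2. *The minimal $\sigma$-realizations of $\phi$ are exactly the tuples $\chi\theta_1$, where $\chi$ is a symmetry of $\sigma$ and $\theta_1$ is an $n$-dimensional realization with the same transfer function and the same $d$ as $\theta$. The symmetry is uniquely determined, and every minimal realization is coprime.*
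3. *If $\ell\ge2$, every minimal realization is obtained from $\theta$ by a unique symmetry and a unique similarity. If $\ell=1$ and $m\ge2$, it is so obtained from exactly one of $\theta$ and $\theta^T$. If $\ell=m=1$, there are finitely many classes under symmetry and similarity, their number being given by (3.1).*

**Proof** For a nonzero $v\in\mathbb Q^m$ and a nonzero row $w\in\mathbb Q^\ell$, the tuple

$$\theta_{v,w}=\Big(A_0,\ \sum_k v_kA_k,\ b,\ wC,\ wd\Big)$$

realizes the scalar function $y\mapsto w\phi(yv)$. The map $\theta\mapsto\theta_{v,w}$ is a linear surjection. By lemma 3.2, the resulting map to $T$ is dominant. Hence, for generic $\theta$, all of the countably many $\theta_{v,w}$ give points of $T^\circ$ to which theorem 4.1 applies. We may also assume that $A_0$ has distinct eigenvalues, that $p$ is irreducible and that lemma 3.2 applies to $\theta$.

Let $\tilde\theta$ realize $\phi$ with dimension $\tilde n\le n$. If $\tilde n<n$, enlarge it to dimension $n$ by adding a constant block $z_0I$, where $z_0$ is not a pole of $\sigma$, and zero entries in $\tilde b$ and $\tilde C$.

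For each $(v,w)$, theorem 4.1 gives a symmetry relating the polynomials of $\theta_{v,w}$ and $\tilde\theta_{v,w}$. Its affine map $z\mapsto\alpha z+\beta$ carries the spectrum of $A_0$ onto that of $\tilde A_0$. Since $n\ge2$, only finitely many symmetries do this. One of them, $\chi$, therefore occurs for a Zariski dense set of pairs $(v,w)$. The corresponding identities are polynomial in $(v,w)$, so (2.2) holds for $\theta$ and $\tilde\theta$ themselves.

In particular $\tilde p$ is irreducible. No block was added, and so $\tilde n=n$. This proves statement 1.

The realization $\theta_1=\chi^{-1}\tilde\theta$ has the same $p$, $q$ and $\phi$ as $\theta$, and hence the same $d$. The symmetry is unique by (2.3). Conversely, every such $\chi\theta_1$ realizes $\phi$. This proves statement 2, and statement 3 follows from lemmas 3.1 and 3.2. ∎

**Remark** The theorem covers the standard sigmoid, $\tanh$, the Gaussian, the error function, GELU and SiLU. It also covers $e^z$ and $\sin z$, which violate the hypothesis of [11] for every $n\geq2$. The spectra of the realizations need only avoid the poles of $\sigma$.

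**Remark** If $\sigma$ and the two realizations being compared are real, then the symmetry is real by (2.3). A similarity between real coprime realizations is real because it is unique.

The hypothesis on $\sigma$ cannot be weakened.

**Theorem 5.2** *Let $\sigma$ be rational of degree $k\ge1$, let $m=\ell=1$ and let $n\ge2k$. Then every function with an $n$-dimensional $\sigma$-realization has infinitely many such realizations that are inequivalent under symmetry and similarity. Hence the conclusion of theorem 5.1 holds for all $n,m,\ell$ if and only if $\sigma$ is not rational.*

**Proof** Write $\sigma=Q_1/Q_2$ in lowest terms. Then $\phi_\theta$ is a polynomial of degree at most $kn$ divided by $\det Q_2(A(x))$, which also has degree at most $kn$. Normalizing the denominator to be $1$ at $x=0$ gives a regular map from the realizations to $\mathbb C^{2kn+1}$ whose value determines $\phi_\theta$.

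The space of realizations has dimension $2n^2+2n+1$. Every nonempty fibre therefore has dimension at least $2n^2+2n-2kn\ge n^2+4$. A class under symmetry and similarity has dimension at most $n^2+2$. ∎

## 6 The Standard Sigmoid

Let $\sigma(z)=(1+e^{-z})^{-1}$. We now drop genericity, so that reducible spectral curves and Jordan blocks are allowed. A realization has *real spectrum* if the eigenvalues of $A_0$ are real. This includes all real networks (1.1) and all real symmetric pencils.

Given finitely many realizations, choose a short segment $\{tv:0<t<t_0\}$ and a connected neighbourhood of it on which all their roots are holomorphic. Let $K$ be the field of algebraic functions that are meromorphic there. We write $\lambda(0)$ for the limit of $\lambda$ along the segment.

The next lemma adapts the familiar argument of isolating a pole of one neuron [2, 9, 17]. Here the poles are hypersurfaces in a torus.

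**Lemma 6.1** *Let $\lambda_1,\dots,\lambda_s\in K$ be nonconstant, with $\lambda_i(0)\in\mathbb R$ and $\lambda_i\ne\pm\lambda_j$ for $i\ne j$. Then $1$ and the functions $\sigma^{(k)}(\lambda_i)$, $k\ge0$, are linearly independent over $K$.*

**Proof** Choose a $\mathbb Z$-basis $\psi_1,\dots,\psi_r$ of the group generated by the $\lambda_i-\lambda_i(0)$, and put $u_j=e^{\psi_j}$. By Kolchin's theorem [12], if the $u_j$ were algebraically dependent over $K$, some nontrivial Laurent monomial in them would lie in $K$. This is impossible, since the exponential of a nonconstant algebraic function is not algebraic. We may therefore treat the $u_j$ as indeterminates.

For $\lambda=\lambda_i$ we have $\sigma(\lambda)=(1+e^{-a}u^{-j\kappa})^{-1}$, where $a=\lambda(0)$, $j\ge1$ and $\kappa\in\mathbb Z^r$ is primitive. Since $\sigma^{(k)}$ is a polynomial of degree $k+1$ in $\sigma$, the function $\sigma^{(k)}(\lambda)$ has a pole of order exactly $k+1$ along the irreducible hypersurface

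$$u^\kappa=e^{(i\pi-a)/j}.$$

In a supposed relation, choose $\lambda$ with $j$ maximal among those that occur. Another $\tilde\lambda$ that occurs can have a pole on this hypersurface only if its exponent is $\tilde j\kappa$, with $0<|\tilde j|\le j$, and

$$e^{\tilde j(i\pi-a)/j}=-e^{-\tilde\lambda(0)}.$$

Comparing arguments gives $\tilde j=\pm j$. Comparing moduli then gives $\tilde\lambda=\pm\lambda$, which is excluded. So the pole of the highest derivative at $\lambda$ cannot cancel. ∎

**Theorem 6.2** *Let $\theta$ be a coprime realization of dimension $n$ with real spectrum. Suppose that $p$ has no constant root, and that $p(x,\xi)$ and $p(x,-\xi)$ are coprime. Let $\tilde\theta$ have real spectrum and dimension $\tilde n\le n$. Then $\phi_{\tilde\theta}-\phi_\theta$ is constant if and only if $\tilde n=n$ and*

$$\tilde g(x,\xi)=g_+(x,\xi)+g_-(x,-\xi). \tag{6.1}$$

*Here $g=g_++g_-$ is the partial fraction decomposition in $\xi$ belonging to some factorization $p=p_+p_-$ into coprime, possibly trivial, factors. In particular, $\theta$ is minimal among realizations with real spectrum.*

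**Proof** Suppose the difference is constant. Expand both functions by (2.1), and use $\sigma(-z)=1-\sigma(z)$ to combine opposite roots. Constant roots of $\tilde p$ contribute elements of $K$.

By coprimeness and lemma 6.1, for each root $\lambda$ of $p$, one of $\pm\lambda$ is a root of $\tilde p$ of multiplicity at least $\kappa(\lambda)$. The pairs $\{\lambda,-\lambda\}$ are disjoint, and $\sum\kappa(\lambda)=n$. Hence $\tilde n=n$, exactly one sign occurs for each $\lambda$, the multiplicities agree, and $\tilde p$ has no other roots.

Put $p_+=\gcd(p,\tilde p)$ and $p_-=p/p_+$. By lemma 6.1 again, $\tilde r_{\lambda k}=r_{\lambda k}$ at the roots of $p_+$, and $\tilde r_{-\lambda,k}=(-1)^{k+1}r_{\lambda k}$ at the roots of $p_-$. This is (6.1).

Conversely, assume (6.1), and let $R_\pm$ be the sum of the residues of $g_\pm$. Then $\phi_{\tilde\theta}-\phi_\theta=\tilde d-d-R_-$. This is constant, because $R_++R_-=Cb$ and $R_+-R_-=\tilde C\tilde b$. ∎

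**Remark** For diagonal pencils, the hypotheses say that no neuron is constant, no output weight vanishes, and no two neurons have arguments that agree up to sign. We recover Sussmann's theorem [16], now with noncommuting competitors allowed. For $m=1$ and $A_1=\tilde A_1=I$, we must have $p_-=1$. This gives the case of [11, theorem 4.7] with the standard sigmoid and real spectra. In general, lemma 3.1 describes the $n$-dimensional realizations of each transfer function that occurs in (6.1).

**Remark** The real line cannot be replaced by the strip $|\Im z|<\pi$ used in [11]. Indeed,

$$\sigma(x+i\pi/2)+\sigma(x-i\pi/2)=2\sigma(2x).$$

## 7 Conclusions and Related Work

For every transcendental meromorphic activation, the transfer function of a pencil is generically a complete invariant of the realized function, up to additive constants and affine symmetries. This gives the two-variable transfer function of [11, section 2.1] the role that the ordinary transfer function has in [11, theorem 5.1]. Rational activations are exactly the exceptions.

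The idea of describing nonuniqueness through affine symmetries of the activation is developed in [17]. There a symmetry may involve many neurons, as in the last identity of section 6. Theorem 5.1 shows that for a generic pencil only the two-term symmetries affect minimal realizations. The remaining ambiguity comes from the classical theory of determinantal representations [6, 14] and does not depend on $\sigma$.

Three problems remain. We have not described the exceptional set of theorem 5.1 for general $\sigma$. We have not given a procedure, like the block triangular reduction in [11], for reducing a nonminimal pencil realization. Finally, activations with branch points, such as $\arctan$, lie outside the meromorphic class considered here.
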